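\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\subhead}[1]{\par\smallskip\noindent{\bf #1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\claim}[2]{\par\smallskip\noindent{\bf (#1)} {\itshape #2}\par\smallskip}

\begin{document}

\title{A short proof of the correspondence between phase oscillator network
and classical XY model with uniform and Mexican-hat type interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the one to one correspondence, found by Uezu, Kimoto,
Kiyokawa and Okada, between solutions of the self-consistent equations (SCEs)
of a phase oscillator network and those of the saddle point equations (SPEs) of
a classical XY model. The essential case is the pendulum solution, whose two
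amplitudes obey coupled equations. We take the squares of the amplitudes as the
unknowns. Uniqueness then follows from a one-line inequality, and existence from
maximizing a function on a rectangle. No implicit function and no derivative of
the integration kernel enters this argument. As an application, we treat
uniformly distributed natural frequencies.
\end{abstract}
\maketitle

Since the work of Winfree\cite{winfree} and Kuramoto\cite{kuramoto}, networks of
phase oscillators have served as the standard models of synchronization. Their
equilibrium counterpart is the classical XY model. For the Mexican-hat type
interaction on a circle, Kimoto, Uezu and Okada obtained uniform (U), spinning (S)
and pendulum (Pn) solutions, first in the XY model\cite{xy} and then in the
oscillator network\cite{osc}. Uezu, Kimoto, Kiyokawa and Okada\cite{ukko} showed
that the SCEs and SPEs differ only in an integration kernel. Their main theorem
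says that, for a one-humped frequency distribution, each of the three solutions
exists and is unique in an explicit parameter range in both models, so that the
solutions correspond one to one. The comparison was later carried over
numerically to frustrated interactions\cite{sk}.

For the Pn solution, the argument of Ref.~\onlinecite{ukko} solves one equation
for an implicit function, substitutes it into the other, and uses the strict
monotonicity of the composite function. This monotonicity is stated there without
proof, and we know of no published proof of it. In this paper, we prove the whole
theorem without this elimination, by using the fact that the squared modulus of
the local field is linear in the squared amplitudes. The use of squares is
borrowed from the theory of elliptic equations: see the convexity in the density
used by Benguria, Brezis and Lieb\cite{bbl}, and the uniqueness proof of Brezis
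and Oswald\cite{bo}, which pairs a decreasing ratio $f(u)/u$ with a difference of
squares. We first recall the mean-field equations of Ref.~\onlinecite{ukko}. The
theorem concerns these equations, and consists of the statements (K), (U), (S)
and (Pn) below.

\head{Phase oscillator network}
The natural frequencies $\omega_j$ have a continuous probability density $g$ which
is one-humped, that is, symmetric about $\omega_0$ and strictly decreasing for
$\omega>\omega_0$. In the frame rotating with frequency $\omega_0$, the $N$ phases
obey
\begin{equation}
\dot\phi_j=\omega_j-\omega_0+\sum_k J_{jk}\sin(\phi_k-\phi_j).
\end{equation}
In a stationary state, the local field
$h_j=A_je^{i\alpha_j}=\sum_kJ_{jk}e^{i\phi_k}$ is taken to be constant. The
synchronized oscillators have the density $g(\omega_0+A_j\sin\psi)A_j\cos\psi$ in
$\psi=\phi_j-\alpha_j\in(-\pi/2,\pi/2)$. The contributions of the desynchronized
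ones cancel under $(\omega-\omega_0,\psi)\to(\omega_0-\omega,\psi+\pi)$. Hence the
mean of $e^{i\phi_j}$ is $K(|h_j|)h_j$, where
\begin{equation}
K(x)=2\int_0^{\pi/2}d\psi\,g(\omega_0+x\sin\psi)\cos^2\psi,
\qquad K(0)=\frac{\pi g(\omega_0)}{2}.
\label{kosc}
\end{equation}

\head{XY model}
We take $H=-\sum_{j<k}J_{jk}\cos(\phi_j-\phi_k)$ at temperature $T=1/\beta$. At a
saddle point, the density of $\phi_j$ is proportional to
$\exp[\beta A_j\cos(\phi_j-\alpha_j)]$. The mean of $e^{i\phi_j}$ is again
$K(|h_j|)h_j$, now with
\begin{equation}
K(x)=\frac{I_1(\beta x)}{xI_0(\beta x)},\qquad K(0)=\frac{\beta}{2},
\label{kxy}
\end{equation}
where $I_n$ is the modified Bessel function.

\head{Interaction and order parameters}
Let $J_{jk}=N^{-1}\sum_{l=1}^La_lq_{l,j}q_{l,k}$ with $a_l>0$ and real $q_{l,j}$.
The complex order parameters $Q_l=N^{-1}\sum_jq_{l,j}e^{i\phi_j}$ give
$h_j=\sum_la_lq_{l,j}Q_l$. In terms of the local field, the SCEs and the SPEs both
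read
\begin{equation}
h_j=\sum_kJ_{jk}K(|h_k|)h_k .
\label{field}
\end{equation}
We normalize the kernel as $v(x)=K(x)/K(0)$. The two values of $K(0)$ agree when
$T=1/(\pi g(\omega_0))$, which is the relation between thermal noise and quenched
randomness found in Ref.~\onlinecite{ukko}.

\head{Common property of integration kernels}
\claim{K}{In both models, $v$ is continuous on $[0,\infty)$ and decreases strictly
from $v(0)=1$ to $v(\infty)=0$.}

For the oscillator network, the integrand in Eq.~(\ref{kosc}) is continuous in
$x$, is bounded by $g(\omega_0)$, and decreases strictly to $0$ for each
$\psi\in(0,\pi/2)$. Dominated convergence gives (K).

For the XY model the property is known\cite{bessel}, and we include a proof. The
power series of $I_0$ and $I_1$ give $v(x)=E[1/(k+1)]$, where $E$ is the mean over
$k=0,1,\dots$ with probabilities $p_k\propto(\beta x/2)^{2k}/(k!)^2$. Since
$x\,dp_k/dx=2(k-E[k])p_k$, the Schwarz inequality yields
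\begin{equation}
xv'(x)=2\Bigl(1-E[k+1]\,E\Bigl[\frac1{k+1}\Bigr]\Bigr)<0\qquad(x>0).
\end{equation}
Also $v(x)\le2/(\beta x)$, because $I_1/I_0$ is the mean of a cosine. This proves
(K).

\head{Correspondence of solutions}
From here on we use only (K), so both models are treated at once.

\subhead{Uniform interaction}
Let $J_{jk}=J_0/N$ and $\xi=1/(K(0)J_0)>0$. The local field does not depend on
$j$. If its modulus $x$ is non-zero, Eq.~(\ref{field}) is equivalent to
$v(x)=\xi$. Thus (K) gives the following.

\claim{U}{The equation $v(x)=\xi$ has a solution $x\ge0$ if and only if
$\xi\le1$. The solution is unique, and is positive exactly when $\xi<1$.}

\subhead{Mexican-hat type interaction}
Let $J_{jk}=[J_0+J_1\cos(\theta_j-\theta_k)]/N$ with $\theta_j=2\pi j/N$. We keep
$\xi$ and put $\eta=1/(K(0)J_1)>0$. For $N\to\infty$, Eq.~(\ref{field}) becomes
\begin{equation}
h(\theta)=\int_0^{2\pi}\frac{d\theta'}{2\pi}
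\Bigl[\frac1\xi+\frac{\cos(\theta-\theta')}{\eta}\Bigr]
v(|h(\theta')|)\,h(\theta').
\label{circle}
\end{equation}
Up to a constant phase, a shift of $\theta$ and complex conjugation, the solutions
treated in Ref.~\onlinecite{ukko} are
\begin{equation}
\mbox{U: } h=x,\qquad
\mbox{S: } h=xe^{i\theta},\qquad
\mbox{Pn: } h=x+iy\cos\theta,
\label{types}
\end{equation}
with $x,y>0$. The last two are called there the stable S and stable Pn solutions.
The U solution is settled by (U). For the S solution, Eq.~(\ref{circle}) reduces
to $v(x)=2\eta$, and (K) applies again.

\claim{S}{The equation $v(x)=2\eta$ has a solution $x\ge0$ if and only if
$\eta\le1/2$. The solution is unique, and is positive exactly when $\eta<1/2$.}

Now let us turn to the Pn solution. We put
\begin{equation}
s=x^2,\qquad t=y^2,\qquad c=\cos^2\theta,\qquad w(r)=v(\sqrt r),
\end{equation}
so that $|h|^2=s+tc$, and we write $\bra\cdot\ket$ for the average over $\theta$.
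By symmetry, any function of $c$ is orthogonal to $\cos\theta$, $\sin\theta$ and
$\sin\theta\cos\theta$. Hence Eq.~(\ref{circle}) reduces to
\begin{equation}
\xi=F(s,t)\equiv\bra w(s+tc)\ket,\qquad
\eta=G(s,t)\equiv\bra c\,w(s+tc)\ket .
\label{pn}
\end{equation}
These are Eqs.~(40) and (41) of Ref.~\onlinecite{ukko}, written in $s$ and $t$.
By (K) and dominated convergence, $F$ and $G$ are continuous and decrease strictly
to $0$ in each variable, and $F(0,0)=1$. So $\xi\le1$ is necessary, and for such
$\xi$ there are unique $s_0,t_0\ge0$ with $F(s_0,0)=F(0,t_0)=\xi$. At these two
points,
\begin{equation}
G(s_0,0)=\xi/2,\qquad G(0,t_0)\equiv\eta_0(\xi).
\label{ends}
\end{equation}

\claim{Pn}{Equations (\ref{pn}) have a solution $s,t\ge0$ if and only if
$\xi\le1$ and $\eta_0(\xi)\le\eta\le\xi/2$. The solution is unique, and both
amplitudes are positive exactly when $\eta_0(\xi)<\eta<\xi/2$.}

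{\it Uniqueness.} Let $(s,t)\ne(\tilde s,\tilde t)$, and let $F,G$ and
$\tilde F,\tilde G$ be the values at these points. The functions $r=s+tc$ and
$\tilde r=\tilde s+\tilde tc$ agree for at most finitely many $\theta$. Since $w$
is strictly decreasing,
\begin{equation}
(s-\tilde s)(F-\tilde F)+(t-\tilde t)(G-\tilde G)
=\bigl\bra(r-\tilde r)\bigl(w(r)-w(\tilde r)\bigr)\bigr\ket<0 .
\label{key}
\end{equation}
For two solutions of Eqs.~(\ref{pn}), the left-hand side would be $0$.

{\it Existence.} Let $\eta_0(\xi)\le\eta\le\xi/2$. Since $F$ and $G$ are
decreasing, on the sides of the rectangle $[0,s_0]\times[0,t_0]$ we have
\begin{equation}
F(0,t)\ge\xi\ge F(s_0,t),\qquad
G(s,0)\ge\xi/2\ge\eta\ge\eta_0(\xi)\ge G(s,t_0).
\label{sides}
\end{equation}
Put $W(r)=\int_0^rw(\rho)\,d\rho$, and take a maximum point on the rectangle of
the continuous function
\begin{equation}
\Phi(s,t)=\bra W(s+tc)\ket-\xi s-\eta t,
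\qquad \nabla\Phi=(F-\xi,\;G-\eta).
\end{equation}
If $F>\xi$ at this point, then $s<s_0$ by (\ref{sides}), and a small increase of
$s$ raises $\Phi$. If $F<\xi$, then $s>0$, and a small decrease of $s$ raises
$\Phi$. Hence $F=\xi$. The same argument in $t$ gives $G=\eta$.

{\it Range.} Any solution has $0\le t\le t_0$, because $F(0,t)\ge F(s,t)=\xi$.
By (\ref{key}), $G$ decreases strictly with $t$ on the set $F=\xi$, which contains
$(s_0,0)$ and $(0,t_0)$. Therefore $\eta_0(\xi)\le\eta\le\xi/2$ by (\ref{ends}).
Equality holds exactly at these two points, which are the only points of the set
on the axes. This proves (Pn).

\smallskip
Thus, for equal $\xi$ and $\eta$, the U and S solutions exist in the same ranges
in the two models and correspond one to one. The same correspondence holds for the
Pn solutions when $\eta$ lies in the range (Pn) of both models. As in
Ref.~\onlinecite{ukko}, $\eta_0(\xi)$ is computed from the kernel of each model.
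In both models, the Pn branch meets the U solution at $\eta=\xi/2$, that is, at
$J_1=2J_0$. The proof of the theorem is complete.

We add two remarks. On the set $F=\xi$, $t$ decreases as $s$ increases, so
(\ref{key}) shows that $G$ increases strictly with $x$ there. This is the
monotonicity asserted in Ref.~\onlinecite{ukko}. The inequalities (\ref{sides})
are the sign conditions of the Poincar\'e--Miranda theorem\cite{miranda}. We did
not need that theorem, because $(F,G)$ is a gradient.

\head{Application}
Let $g$ be uniform on $[\omega_0-\gamma,\omega_0+\gamma]$. This density is not
one-humped. For it, a correspondence for some interactions was announced without
proof in Ref.~\onlinecite{ukko}. Equation (\ref{kosc}) gives
\begin{equation}
v(x)=1\quad(x\le\gamma),\qquad
v(x)=\frac4\pi\int_0^{\arcsin(\gamma/x)}d\psi\,\cos^2\psi\quad(x>\gamma).
\end{equation}
So $v$ is continuous and non-increasing, tends to $0$, and is strictly decreasing
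wherever it is below $1$. The same is then true of $F(s,0)$ and $F(0,t)$.
Moreover, (\ref{key}) remains strict whenever $F(s,t)<1$. Indeed, its integrand is
never positive, and on an interval of $\theta$ where $w(r)<1$ it is negative
except at finitely many points. The inequalities (\ref{sides}) need only weak
monotonicity. Hence the proofs above give (U) and (Pn) for $\xi<1$, and (S) for
$\eta<1/2$. At $\xi=1$ and $\eta=1/2$, uniqueness fails because $v$ is constant on
$[0,\gamma]$.

\medskip
In summary, we proved the existence and uniqueness of the U, S and Pn solutions in
both models from the monotonicity of the kernel alone. In the squared amplitudes,
the pendulum equations are the stationarity conditions of a strictly concave
function, and this is why no elimination is required. Like the theorem of
Ref.~\onlinecite{ukko}, the result concerns the three families (\ref{types}). It
makes no assertion on their dynamical stability, or on the unstable solutions of
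other forms reported in Ref.~\onlinecite{osc}.

\end{document}
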